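\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\operatorname{tr}}

\title{On the Power and Limitations of Feature Learning\\ for ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Random features cannot efficiently learn a single ReLU neuron over Gaussian inputs. We ask how much more is possible when the features are learned from the data. Our main result is that every $L$-Lipschitz bias-free ReLU network with $S$ neurons, of any depth and with no non-degeneracy assumption, can be learned to error $\epsilon$ from Gaussian examples in $\R^d$ in time $C_S\cdot(dL/\epsilon)^{C}$, where the exponent $C$ is an absolute constant. Earlier algorithms were exponential in $1/\epsilon$, or were limited to one hidden layer and had an exponent growing with $S$. We also show that, under a worst-case lattice assumption, time polynomial in the size is impossible, already for bias-free networks with one hidden layer and exponentially small label noise.
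\end{abstract}

\section{Introduction}

Yehudai and Shamir \cite{ys} showed that features chosen independently of the target cannot efficiently approximate one ReLU neuron over Gaussian inputs. Their hard neuron has a large bias, but the difficulty does not disappear without it. With $d^{C}$ random ReLU features one can essentially fit only polynomials of bounded degree \cite{gmmm}. Thus even for the target $[\inner{w,x}]_+$, the exponent $C$ must grow as the error $\epsilon$ shrinks.

This raises the question of what learning the features achieves. \emph{Which networks can be learned from Gaussian examples in time $(d/\epsilon)^{C}$, with one fixed exponent $C$?} We study it in the standard setting of networks without biases. There we have the following results.
\begin{itemize}
\item \textbf{Every network of fixed size can.} An $L$-Lipschitz network with $S$ neurons, of any depth, can be learned from exact labels in time
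\[
2^{2^{O(S)}}\cdot (dL/\epsilon)^{O(1)},
\]
with a number of examples linear in $d$ (Theorem \ref{thm:main}). The weights may be arbitrarily large, nearly parallel, or nearly cancelling. To our knowledge, such a bound is new even for sums of $S$ neurons.
\item \textbf{Networks of growing size cannot.} Unless worst-case lattice problems have efficient quantum algorithms, no polynomial-time algorithm learns $\sum_{i\le d}\pm[\inner{w_i,x}]_+$, even when the label noise is $\exp(-d^{\Omega(1)})$ (Theorem \ref{thm:hard}).
\end{itemize}

Both results come from homogeneity. If a bias-free network has few linear pieces, then its behavior under rescaling of the input forces any direction we have not yet found to appear in a reweighted covariance matrix. If it has many pieces, they can be spread over all scales so that this signal cancels.

We note the limits of these results. The algorithm is spectral, and we do not claim that gradient descent matches it. Its exponent is large, and its dependence on $S$ is doubly exponential. The lower bound allows exponentially small noise, so it does not cover labels of infinite precision.

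\subsection*{Related Work}

\textbf{Algorithms for Gaussian Inputs.} The closest work is by Chen, Klivans and Meka \cite{ckm}. They learn bias-free networks of any depth in time that is a fixed polynomial in $d$, but exponential in $\poly(L/\epsilon)$. Diakonikolas et al.\ \cite{dikr} obtain a similar dependence on $\epsilon$ for all homogeneous Lipschitz functions of a few directions. Damian, Lee and Bruna \cite{dlb} show that second moments suffice for each fixed piecewise linear link function, with constants that depend on the link. For one hidden layer, Chen et al.\ \cite{cdgkm} gave a polynomial-time algorithm for each constant $S$. This was improved to $(d/\epsilon)^{O(S^2)}$ in \cite{cn} and to $(dS/\epsilon)^{O(S)}$ in \cite{dk}. An exponent growing with $S$ is necessary for correlational statistical query algorithms \cite{dkkz}. Recently, polynomial time at any width was achieved when all output weights are positive \cite{ddwz,zheng}, or when a fixed number of them are negative \cite{few}. The last paper asks whether its exponent can be made absolute. We obtain an absolute exponent when the parameter is the total number of neurons. Their question about wide networks remains open.

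\textbf{Hardness.} Noise-free hardness over Gaussian inputs was shown for networks with biases and at least two hidden layers in \cite{dv,cgkm}. For one hidden layer, \cite{szb,lzz} give reductions from continuous learning with errors \cite{brst}. They rely on periodic neurons, which require biases. When based on polynomial-factor lattice problems, they also require inverse-polynomial noise.

\textbf{Techniques.} Growing a subspace by principal component analysis of filtered examples is due to \cite{cm,ckm}. Removing one linear component at a time is standard in mixed linear regression \cite{ll}. Our final predictor uses an approximate form of Ovchinnikov's max-min representation \cite{ov}, whose exact form is used in \cite{ckm}. The main new ingredient is the filter of Step 2 below, and the dilation argument showing that it always has a large signal.

\subsection*{Notation}
Inputs are $x\sim N(0,I_d)$, and $[t]_+=\max\{0,t\}$. For a subspace $U$, $P_U$ is the orthogonal projection onto it. For matrices, $\|\cdot\|$ is the operator norm. A cone is a set closed under multiplication by positive scalars. The running time of our algorithm is counted in real arithmetic operations.

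\section{Learning Features from Reweighted Second Moments}\label{sec:moments}

For $K\ge2$, call a continuous $f:\R^d\to\R$ \emph{$K$-piecewise linear} if there are a subspace $V$ with $\dim V\le K$ and a partition of $\R^d$ into at most $K$ convex cones $C_i$ with two properties. Membership in $C_i$ depends only on $P_Vx$, and $f(x)=\inner{v_i,x}$ on $C_i$ for some $v_i\in V$. We call the $C_i$ \emph{pieces} and write $\mu_i=\Pr[x\in C_i]$.

A bias-free ReLU network with $S$ neurons is $2^S$-piecewise linear. The pieces are its activation patterns, and $V$ is spanned by the weight vectors that read the input.

Suppose we have already found a subspace $U$ of dimension $m$. Write
\[
u=P_Ux\in\R^m,\qquad x_\perp=P_{U^\perp}x,\qquad y=f(x),\qquad \xi=(u,y)\in\R^{m+1}.
\]
Given a \emph{filter} $\Psi:\R^{m+1}\to[0,\infty)$, we can estimate
\begin{equation}\label{eq:M}
M_\Psi=\E\left[\Psi(\xi)\left(P_{U^\perp}-x_\perp x_\perp^\top\right)\right].
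\end{equation}
Let $H=P_{U^\perp}V$. The coordinates of $x$ orthogonal to $U+H$ are independent of the others, and $\xi$ does not depend on them. So the range of $M_\Psi$ lies in $H$, and an eigenvector with a nonzero eigenvalue is a new feature.

The filter of \cite{ckm} keeps examples whose residual is very large. These lie far in the Gaussian tail, which causes the exponential dependence on $1/\epsilon$. We look toward the origin instead, using the following consequence of homogeneity.

\begin{lemma}\label{lem:dilation}
Let $\Phi:\R^{m+1}\to[0,1]$ be measurable and let $0<\eta_0<1$. Define
\begin{equation}\label{eq:Psi}
G(\eta)=\eta^{-m}\,\E[\Phi(\xi/\eta)],\qquad
\Psi(\xi)=\int_{\eta_0}^1\eta^{-m-1}\Phi(\xi/\eta)\,d\eta .
\end{equation}
Then $\tr M_\Psi\ge G(1)-G(\eta_0)$.
\end{lemma}
\begin{proof}
Let $z=P_Hx$ and $m'=\dim H$, and let $\gamma$ be the standard Gaussian density on $U+H$. Since $\xi$ is a positively homogeneous function of $(u,z)$, a change of variables gives
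\[
G(\eta)=\eta^{m'}\int\Phi(\xi(u,z))\,\gamma(\eta u,\eta z)\,du\,dz .
\]
Differentiating and changing variables back,
\[
G'(\eta)=\eta^{-m-1}\,\E\left[\Phi(\xi/\eta)\left(m'-\|z\|^2-\|u\|^2\right)\right].
\]
Drop the term $-\|u\|^2$ and integrate. This gives $G(1)-G(\eta_0)\le\E[\Psi(\xi)(m'-\|z\|^2)]=\tr M_\Psi$.
\end{proof}

The vector $\xi$ has $m+1$ coordinates. If it has a bounded density, then a ball of radius $\eta$ has mass $O(\eta^{m+1})$. So $G(\eta)=O(\eta)$ for a compactly supported $\Phi$, and the lemma yields a signal. The obstacle is that some pieces may be very thin in $\xi$-space, in different directions and at different scales. We will remove the pieces that $u$ already explains, and then use coordinates adapted to the densest remaining piece.

\section{Fixed-Size Networks Are Learnable in Fixed Polynomial Time}\label{sec:upper}

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a randomized algorithm with the following guarantee. Let $f:\R^d\to\R$ be $K$-piecewise linear and $L$-Lipschitz. Given $K$, $L$, $\epsilon\in(0,L)$ and independent examples $(x,f(x))$, with probability at least $2/3$ the algorithm outputs a ReLU network $\hat f$ such that
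\[
\E\big[(\hat f(x)-f(x))^2\big]\le\epsilon^2 .
\]
It uses $2^{K^C}d\,(L/\epsilon)^C$ examples and time $2^{K^C}(dL/\epsilon)^C$. In particular, this holds with $K=2^S$ for every $L$-Lipschitz bias-free ReLU network with $S$ neurons.
\end{theorem}

By rescaling we assume $L=1$, so $\|v_i\|\le1$ whenever $\mu_i>0$. We write $a\lesssim b$ if $a\le2^{\poly(K)}b$, for a universal polynomial. We will repeatedly use that
\begin{equation}\label{eq:logs}
(\log(1/p))^{O(K)}\lesssim p^{-1/8}\qquad (0<p\le 1/4).
\end{equation}

The algorithm starts from $U=\{0\}$ and works in rounds, keeping $m\le5K$. Each round first tries to explain the labels by a short list of linear functions of $u$ (Step 1). If too many examples remain unexplained, it builds a filter from them (Step 2) and adds one direction to $U$ (Step 3). Otherwise it turns the list into a predictor (Step 4). A run succeeds with probability $2^{-\poly(K)}$, and we repeat it (Step 5).

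We need some facts about a single piece. For $\mu_i>0$, let $\Pr_i$ and $\E_i$ denote conditioning on $x\in C_i$, and put
\[
\Sigma_i=\E_i[\xi\xi^\top],\qquad \sigma_i^2=\min_{c\in\R^m}\E_i\big[(y-\inner{c,u})^2\big],\qquad \rho=\sqrt{8(m+1)} .
\]
If $\sigma_i>0$, then $\Sigma_i$ is invertible and the last diagonal entry of $\Sigma_i^{-1}$ is $\sigma_i^{-2}$.

\begin{lemma}\label{lem:piece}
There are $n_0=O(K^2)$ and $C_1=K^{O(K)}$ such that the following hold whenever $m\le5K$ and $\mu_i>0$. In items 2--4 we assume $\sigma_i>0$.
\begin{enumerate}
\item Some $c\in\R^m$ satisfies $\Pr_i[\,|y-\inner{c,u}|>t\sigma_i]\le e^{1-t}$ for all $t>0$.
\item Every $c\in\R^m$ satisfies $\Pr_i[\,|y-\inner{c,u}|\le t]\le8\sqrt K\,t/\sigma_i$ for all $t>0$.
\item For every $\hat\Sigma\succ0$ and $\eta>0$, we have
$\Pr_i[\|\hat\Sigma^{-1/2}\xi\|\le2\rho\eta]\le C_1\eta^{m+1}\sqrt{\det(\hat\Sigma/2)/\det\Sigma_i}$.
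\item The average $\hat\Sigma$ of $\xi\xi^\top$ over $n_0$ independent draws from $\Pr_i$ satisfies $\frac12\Sigma_i\preceq\hat\Sigma\preceq2\Sigma_i$ with probability at least $3/4$.
\end{enumerate}
\end{lemma}

The lemma follows from log-concavity, and is proved in Appendix \ref{app:upper}. We now fix the parameters. Let $p\le1/4$ be a small probability, chosen in Step 4, and set
\begin{equation}\label{eq:params}
\begin{gathered}
\eta_0=\frac1{4K(C_1+1)},\qquad \theta=\eta_0^{5K+1},\qquad \alpha=\frac{\theta^K}{4K},\\
\Lambda=1+\frac4\alpha\log\frac4p,\qquad A=\frac{64\sqrt K\,n_0\Lambda}{\eta_0}.
\end{gathered}
\end{equation}
Then $1/\alpha\lesssim1$ and $A\lesssim\log(1/p)$, and also $e^{1-A}\le\alpha p/4$. By (\ref{eq:logs}), the number $\tau_{\min}=p^2A^{-2K}$ satisfies $1/\tau_{\min}\lesssim p^{-3}$.

\subsubsection*{Step 1: Removing the Examples That Are Already Explained}

At the start of each round, draw $\tau$ uniformly from $\{p^2A^{-2l}:l=0,\dots,K\}$. For a finite list $\Lcal\subset\R^m$ define
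\[
\Delta(\xi)=\min_{c\in\Lcal}|y-\inner{c,u}|,\qquad R=\{\Delta(\xi)>\tau\},\qquad Z=\Pr[R].
\]
A minimum over the empty set is $+\infty$. Thus $R$ is the event that an example is unexplained.

\begin{proposition}\label{prop:peel}
From $\lesssim p^{-O(1)}$ examples, in time $\lesssim d\,p^{-O(1)}$ and with probability at least $1/2$, one can compute a list with $|\Lcal|\le\Lambda$ and correctly report one of the following outcomes.
\begin{itemize}
\item[(a)] $Z\le p$.
\item[(b)] $Z\ge p/4$, and $\Pr[\,|y-\inner{c,u}|\le\tau\mid R\,]\le\alpha$ for every $c\in\R^m$.
\end{itemize}
\end{proposition}

The list is built greedily; see Appendix \ref{app:upper}. In case (a) we go to Step 4.

\subsubsection*{Step 2: The Unexplained Examples Reveal a New Direction}

In case (b), draw $n_0$ examples conditioned on $R$, and let $\hat\Sigma$ be the average of $\xi\xi^\top$ over them. Abort if $\hat\Sigma$ is singular. With the ramp $\psi(t)=\min\{1,[t-1]_+\}$, set
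\begin{equation}\label{eq:Phi}
\Phi(\xi)=\psi\!\left(\frac{\eta_0\Delta(\xi)}{\tau}\right)\cdot\left(1-\psi\!\left(\frac{\|\hat\Sigma^{-1/2}\xi\|}{\rho}\right)\right),
\end{equation}
and define $\Psi$ by (\ref{eq:Psi}).

Call $\tau$ \emph{good} if no $\sigma_i$ lies in $(\tau/A,\tau A)$. These $K+1$ intervals are disjoint, so $\tau$ is good with probability at least $1/(K+1)$. The next theorem is the core of the proof. Its signal is linear in $p$, whatever the geometry of the pieces.

\begin{theorem}\label{thm:signal}
Suppose that $m\le5K$, that $\tau$ is good, and that case (b) holds. With probability at least $2^{-\poly(K)}$ over $\hat\Sigma$, the filter $\Psi$ takes values in $[0,1/\theta]$, is $\frac2{\theta\tau}$-Lipschitz in $y$, and satisfies
\[
\lambda_{\max}(M_\Psi)\ \ge\ \lambda_0:=\frac{\theta^Kp}{32K^2}.
\]
\end{theorem}

\begin{proof}
We ignore pieces with $\mu_i=0$. Since $\tau$ is good, every piece is either \emph{flat}, with $\sigma_i\le\tau/A$, or \emph{thick}, with $\sigma_i\ge\tau A$.

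\emph{Flat pieces have been removed, and thick pieces have not.} For a flat piece, take $c$ from Lemma \ref{lem:piece}(1). By case (b),
\begin{equation}\label{eq:flat}
\Pr[C_i\cap R]\le\alpha Z+e^{1-A}\le2\alpha Z .
\end{equation}
For a thick piece, Lemma \ref{lem:piece}(2) and a union bound over $\Lcal$ give
\begin{equation}\label{eq:thick}
{\Pr}_i\left[\Delta(\xi)\le2\tau/\eta_0\right]\le\frac{16\sqrt K\Lambda}{\eta_0A}=\frac1{4n_0}.
\end{equation}
Since $2K\alpha\le1/2$, the thick pieces have total mass at least $Z/2$. So the largest of them has mass $\mu_*\ge Z/(2K)$.

\emph{Choosing a piece.} There are at most $K-1$ other thick pieces. Hence for some $l\in\{0,\dots,K-1\}$, no thick piece has mass in $[\theta^{l+1}\mu_*,\theta^l\mu_*)$. Call a piece \emph{heavy} if it is thick and has mass at least $\theta^l\mu_*$. Among the heavy pieces, let $j$ maximize $\mu_j/\sqrt{\det\Sigma_j}$. Then
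\begin{equation}\label{eq:muj}
\mu_j\ge\frac{\theta^{K-1}Z}{2K},\qquad\text{and}\qquad \Pr[C_i\cap R]\le\theta\mu_j\ \text{ for every piece $i$ that is not heavy.}
\end{equation}
For thick pieces the second claim holds by the choice of $l$. For flat pieces it holds by (\ref{eq:flat}), since $2\alpha Z=\theta^KZ/(2K)$.

\emph{Sampling it.} By Lemma \ref{lem:piece}(4) and (\ref{eq:thick}), with probability at least $1/2$, a sample of $n_0$ draws from $\Pr_j$ lies entirely in $R$ and satisfies
\begin{equation}\label{eq:Sigma}
\tfrac12\Sigma_j\preceq\hat\Sigma\preceq2\Sigma_j .
\end{equation}
On $C_j\cap R$, the law conditioned on $R$ equals $\mu_j/Z$ times $\Pr_j$. So the algorithm's sample satisfies (\ref{eq:Sigma}) with probability at least $\frac12(\mu_j/Z)^{n_0}\ge2^{-\poly(K)}$. Assume from now on that it does.

\emph{The mass at scale $1$.} By (\ref{eq:Sigma}), $\E_j\|\hat\Sigma^{-1/2}\xi\|^2\le2(m+1)=\rho^2/4$. By Markov's inequality and (\ref{eq:thick}), both factors in (\ref{eq:Phi}) equal $1$ with $\Pr_j$-probability at least $1/2$. Therefore
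\[
G(1)\ge\mu_j/2 .
\]

\emph{The mass at scale $\eta_0$.} The function $\Delta$ is positively homogeneous. So $\Phi(\xi/\eta_0)>0$ implies both that $R$ holds and that $\|\hat\Sigma^{-1/2}\xi\|\le2\rho\eta_0$. By Lemma \ref{lem:piece}(3), (\ref{eq:Sigma}) and the choice of $j$, a heavy piece $i$ contributes to $\E[\Phi(\xi/\eta_0)]$ at most
\[
\mu_i\,C_1\eta_0^{m+1}\sqrt{\det\Sigma_j/\det\Sigma_i}\ \le\ C_1\eta_0^{m+1}\mu_j .
\]
By (\ref{eq:muj}), any other piece contributes at most $\theta\mu_j\le\eta_0^{m+1}\mu_j$. Therefore
\[
G(\eta_0)\le K(C_1+1)\eta_0\,\mu_j=\mu_j/4 .
\]

Lemma \ref{lem:dilation} now gives $\tr M_\Psi\ge\mu_j/4\ge\theta^Kp/(32K)$. Since $M_\Psi$ has rank at most $K$, its top eigenvalue is at least $\lambda_0$.

\emph{Regularity of the filter.} Let $\eta\in[\eta_0,1]$. As a function of $y$, the first factor of $\Phi(\xi/\eta)$ is $1/\tau$-Lipschitz. By (\ref{eq:Sigma}), the second has Lipschitz constant at most $\sqrt2/(\sigma_j\eta_0)\le1/\tau$. The two remaining claims follow from $\int_{\eta_0}^1\eta^{-m-1}d\eta\le1/\theta$.
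\end{proof}

\subsubsection*{Step 3: Only a Few Directions Are Ever Added}

Let $B=4/(\theta\tau_{\min}\lambda_0)$, so that $2\le B\lesssim p^{-4}$. We estimate $M_\Psi$ by its empirical average $\hat M$, and add to $U$ a top unit eigenvector $q$ of $\hat M$ on $U^\perp$. The vector $\sqrt{\theta\Psi(\xi)}\,x_\perp$ is subgaussian with constant $O(1)$. By standard covariance estimation \cite{vershynin}, $O(dB^2/(\theta\lambda_0)^2)\lesssim d\,p^{-10}$ examples therefore give, with probability at least $1/2$,
\begin{equation}\label{eq:est}
\|\hat M-M_\Psi\|\le\lambda_0/(2B).
\end{equation}
Call the round \emph{productive} if (\ref{eq:est}) and the conclusions of Theorem \ref{thm:signal} hold.

We do not try to keep $U$ close to a subspace of $V$. Errors in that approximation would compound, and would put the number of rounds in the exponent of $1/\epsilon$. Instead, we let later rounds add directions that correct earlier ones.

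\begin{theorem}\label{thm:rounds}
Starting from $U=\{0\}$, there are at most $5K$ consecutive productive rounds.
\end{theorem}
\begin{proof}
Let $T:V\to U^\perp$ be the restriction of $P_{U^\perp}$, and consider a productive round. For fixed $u$, the function $x_\perp\mapsto\Psi(u,f(x))$ is Lipschitz. On $C_i$, its gradient is almost everywhere a multiple of $Tv_i$, with a coefficient of size at most $2/(\theta\tau)$. Gaussian integration by parts gives
\[
M_\Psi q=-\E\big[\inner{q,x}\,\nabla_{x_\perp}\Psi(u,f(x))\big]=Tv
\qquad\text{for some $v\in V$ with }\|v\|\le\frac2{\theta\tau}.
\]
The eigenvalue $\hat\lambda$ of $\hat M$ at $q$ is at least $\lambda_0/2$. By (\ref{eq:est}), the vector $v'=v/\hat\lambda$ thus satisfies
\begin{equation}\label{eq:preimage}
\|q-Tv'\|\le1/B,\qquad\|v'\|\le B .
\end{equation}

Consider the potential $D(U)=\det(B^{-4}I+T^\top T)$, a determinant on $V$. It always lies between $B^{-4K}$ and $2^K$. Adding $q$ to $U$ subtracts $T^\top qq^\top T$ from $T^\top T$. So it multiplies $D(U)$ by
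\[
1-q^\top T(B^{-4}I+T^\top T)^{-1}T^\top q\;=\;\min_{w\in V}\left(\|q-Tw\|^2+B^{-4}\|w\|^2\right).
\]
By (\ref{eq:preimage}), this is at most $2/B^2\le1/B$. After $t$ productive rounds we get $B^t\le2^KB^{4K}\le B^{5K}$.
\end{proof}

\subsubsection*{Step 4: From a List of Linear Functions to a Predictor}

In case (a), almost every label is close to one of the linear functions in $\Lcal$. It remains to decide which one to use on a new input. View $\Lcal$ as a subset of $U$. Put $\delta=\epsilon/8$, draw $N=\lceil p^{-1/4}\rceil$ fresh examples $(x_a,y_a)$, and define
\[
h(x)=\max_{a\le N}\ \min_{c\in\Lcal:\ \inner{c,x_a}\ge y_a-2\delta}\inner{c,x}.
\]
Let $\hat f$ be $h$ clipped to $[-4K/\epsilon,4K/\epsilon]$. This function is a ReLU network.

\begin{theorem}\label{thm:predict}
There is a choice of $p=2^{-\poly(K)}\epsilon^{40}$ for which the following holds. If $m\le5K$ and case (a) holds, then $\E[(\hat f-f)^2]\le\epsilon^2$ with probability at least $1/2$.
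\end{theorem}

The list may miss the rare pieces of $f$. However, the segment between two random inputs spends little time in them, and $f$ is Lipschitz, so they hardly affect the max-min representation. The full proof is in Appendix \ref{app:upper}.

\subsubsection*{Step 5: Putting It All Together}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $p$ from Theorem \ref{thm:predict}. A run consists of at most $5K+1$ rounds, each using fresh examples. Condition on any past. By Proposition \ref{prop:peel}, Theorem \ref{thm:signal} and (\ref{eq:est}), with probability at least $2^{-\poly(K)}$ the next round either correctly reports case (a) or is productive. By Theorem \ref{thm:rounds}, not all $5K+1$ rounds can be productive. Hence, by Theorem \ref{thm:predict}, a run outputs a predictor with $L^2$ error at most $\epsilon$ with probability at least $2^{-\poly(K)}$.

A run uses $\lesssim d\,p^{-O(1)}$ examples and time $\lesssim(d/p)^{O(1)}$. Here we abort it if rejection sampling from $R$ exceeds this budget. The integral defining $\Psi$ has a closed form, since the integrand is a Laurent polynomial in $\eta$ on each of at most five intervals.

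Perform $2^{\poly(K)}$ independent runs. On a fresh sample with labels clipped to $[-4K/\epsilon,4K/\epsilon]$, select the output with the smallest squared loss. Since $|f(x)|\le\|P_Vx\|$, we have $\E f^4\le3K^2$, so clipping changes $f$ by less than $\epsilon/2$ in $L^2$. By Hoeffding's inequality, $\poly(K/\epsilon)$ examples suffice for the selected predictor to have error $O(\epsilon)$, with overall probability at least $2/3$. Rescaling $\epsilon$ completes the proof.
\end{proof}

\section{Limitations of Feature Learning}\label{sec:lower}

We now turn to networks of growing size. The notation in this section is independent of the previous one.

In the continuous learning with errors problem $\mathrm{CLWE}_\beta$, we receive independent pairs $(x,z)$ with $x\sim N(0,I_n)$, and must distinguish two cases. In the first,
\[
z=n\inner{w,x}+e \pmod{2\pi},\qquad e\sim N(0,\beta^2),
\]
for a hidden, uniformly random unit vector $w$. In the second, $z$ is uniform and independent of $x$. Bruna et al.\ \cite[Corollary 3.2]{brst} prove the following for every $\beta=1/\poly(n)$. A polynomial-time distinguisher with non-negligible advantage yields a polynomial-time quantum algorithm that solves GapSVP, in the worst case, within a polynomial factor. We say that \emph{CLWE is hard} if no such distinguisher exists for any such $\beta$.

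\begin{theorem}\label{thm:hard}
Suppose CLWE is hard. Consider targets of the form
\[
f(x)=\sum_{i=1}^d\pm[\inner{w_i,x}]_+,\qquad\sum_{i=1}^d\|w_i\|\le d,
\]
with labels $f(x)+N(0,\sigma^2)$, where $\sigma=2^{-d^{1/40}}$. No $\poly(d)$-time algorithm outputs, for every such $f$ and with probability at least $2/3$, a polynomial-time computable $\hat f$ with $\E[(\hat f-f)^2]\le1$.
\end{theorem}

\subsection{Warm up: Removing the Bias from a Triangle Wave}

The lower bound of \cite{ys}, like that of \cite{lzz}, uses a periodic function of $g=\inner{w,x}$. To remove the biases, one could take an extra Gaussian coordinate $u$ and move the kink at $g=j$ to $g=ju$. With polynomially many kinks this fails. With inverse-polynomial probability $|u|$ is so small that all kinks crowd around $g=0$, and the wave no longer covers the range of $g$.

We therefore space the kinks almost geometrically. Let $\Gamma=n^7$ and $t_j=\sinh(j/\Gamma)$ for $j\in\mathbb Z$. Let $T(t_j)=(-1)^j$, extend $T$ linearly between these points, and put
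\[
F(u,g)=|u|\,T(g/u).
\]
Polynomially many kinks now cover exponentially many scales. The function $T$ is not periodic, but its level sets still have almost no low frequencies. Let $\omega$ be the convolution of $\mathbf 1_{[-2n,2n]}$ with the standard Gaussian density.

\begin{proposition}\label{prop:wave}
There is a distribution $\nu$ on $[-1,1]$, with an explicit density that is at least $1/4$, such that for all $0<|u|\le n$, $|\lambda|\le n^5$ and $t\in[-1,1]$,
\[
\left|\int_{\R}\Big(\mathbf 1[T(g/u)\ge t]-\nu([t,1])\Big)\,\omega(g)e^{-i\lambda g}\,dg\right|=O(ne^{-\pi n}).
\]
\end{proposition}

\subsection{One Hidden Direction Under Large Noise}

Under large noise, the likelihood of a label is a constant plus a small combination of high frequencies in $g$. Such a likelihood can be simulated from CLWE samples.

\begin{proposition}\label{prop:one}
Suppose CLWE is hard, and let $Q=n^{10}$. Let $w$ be a hidden, uniformly random unit vector. In each sample, draw $x\sim N(0,I_n)$, $u,e\sim N(0,1)$ and $\zeta\sim\nu$ independently. No polynomial-time algorithm distinguishes, with non-negligible advantage, samples of
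\[
\big(u,\,x,\,F(u,\inner{w,x})+Qe\big)\qquad\text{from samples of}\qquad\big(u,\,x,\,|u|\zeta+Qe\big).
\]
\end{proposition}

Both propositions are proved in Appendix \ref{app:lower}.

\subsection{The Network Supplies Its Own Noise}

Once a term is indistinguishable from noise, many such terms can together hide a larger one. Iterating this observation amplifies exponentially small label noise.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Take levels $i=0,\dots,2n$ with amplitudes $a_i=2^{i-2n}$, and $N_0=64n^3Q^2$ terms per level. Each term has its own input coordinates $(u_{il},x_{il})\in\R^{1+n}$ and its own random unit vector $w_{il}$. Let
\[
f_0=\sum_{i=0}^{2n}\sum_{l=1}^{N_0}a_i\,F(u_{il},\inner{w_{il},x_{il}}).
\]

\emph{The network.} Let $J=2n\Gamma$, and obtain $f$ from $f_0$ by setting $T=1$ outside $[t_{-J},t_J]$. This changes a term only if $|g|>|u|\sinh(2n)$, so $f=f_0$ except with probability $2^{-\Omega(n)}$. The truncated wave equals $c+\sum_{|j|\le J}c_j|t-t_j|$, where $|c_j|=O(\Gamma/\cosh(j/\Gamma))$ and $|c|=O(J\Gamma)$. Each term of $f$ is thus $a_i$ times
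\[
c|u|+\sum_{|j|\le J}c_j|g-t_ju| .
\]
Now use $|t|=[t]_++[-t]_+$ and $\|(1,-t_j)\|=\cosh(j/\Gamma)$. It follows that $f$ has $O(n^{25})$ inputs, $O(n^{32})$ bias-free neurons, and total weight $O(n^{39})$. For large $n$ we pad it to dimension $d=n^{40}$. Then $f$ has the required form, and $\sigma=2^{-n}$.

\emph{The hybrids.} Starting from $f_0$, replace the terms one at a time by $a_i|u_{il}|\zeta_{il}$, in order of increasing level. Here $\zeta_{il}\sim\nu$ is fresh in each example. We claim that each replacement is undetectable.

The density of $\nu$ is at least $1/4$. So, up to total variation $2^{-\Omega(n)}$, $\nu$ is a mixture in which $N(0,n^{-2})$ has weight $1/(2n)$. Suppose level $i-1$ has been replaced. Except with probability $2^{-\Omega(n)}$, at least $N_0/(4n)$ of its terms have $|u|\ge1/2$ and use this Gaussian component. Given the inputs and the choices of components, their sum is Gaussian with variance at least
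\[
\frac{a_{i-1}^2N_0}{16n^3}=(Qa_i)^2 .
\]
For $i=0$, the label noise itself has variance at least $(Qa_0)^2$.

Hence, when we reach a term of level $i$, the label can be written as $a_i(F+Qe)+Y$, up to negligible error. Here $e\sim N(0,1)$ is independent of $Y$ and of all inputs. The other inputs and $Y$ can be sampled without knowing $w_{il}$. So Proposition \ref{prop:one} proves the claim. There are polynomially many hybrids, so the first and last are indistinguishable.

\emph{The distinguisher.} Run the learner, draw one more example $(x,y)$, and accept if $|y-\hat f(x)|\le4$. On examples from $f$, Chebyshev's inequality shows that we accept with probability more than $1/2$. In the last hybrid, $y$ contains Gaussian noise of standard deviation at least $Q$ that is independent of $x$. There we accept with probability $o(1)$, a contradiction.
\end{proof}

\appendix
\section{Proofs from Section \ref{sec:upper}}\label{app:upper}

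We use the following facts from \cite[Section 5]{lv}. Linear images of log-concave distributions are log-concave. A real log-concave $X$ has density at most $1/\sqrt{\mathrm{Var}\,X}$, and satisfies $\Pr[|X|>t\sqrt{\E X^2}]\le e^{1-t}$. A log-concave density on $\R^k$ with identity covariance is at most $2^{8k}k^{k/2}$.

\begin{proof}[Proof of Lemma \ref{lem:piece}]
Under $\Pr_i$, the vector $\xi$ is a linear image of a Gaussian restricted to a convex set. So it is log-concave, and item 1 follows.

We next compare its covariance with $\Sigma_i$. Let $k=\dim(U+V)\le6K$ and $r=\|P_{U+V}x\|$. Since $C_i$ is a cone, under $\Pr_i$ we have $\xi=r\xi'$, where $r$ has the $\chi_k$ distribution and is independent of $\xi'$. We have $\mathrm{Cov}(r,r^2)=\E r$ and $\mathrm{Var}(r^2)=2k$. By Cauchy--Schwarz, $\mathrm{Var}(r)\ge(\E r)^2/(2k)$. Hence $(\E_i\inner{a,\xi})^2\le\frac{2k}{2k+1}\E_i\inner{a,\xi}^2$ for every $a$. That is,
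\[
\mathrm{Cov}_i(\xi)\succeq\frac{\Sigma_i}{2k+1}\succeq\frac{\Sigma_i}{16K}.
\]
So $y-\inner{c,u}$ has density at most $4\sqrt K/\sigma_i$, which gives item 2. Also, $\xi$ has density at most $K^{O(K)}/\sqrt{\det\Sigma_i}$. The ellipsoid in item 3 has volume at most $(4\rho\eta)^{m+1}\sqrt{\det\hat\Sigma}$, which gives item 3.

Finally, the tail bound gives $\E_i\|\Sigma_i^{-1/2}\xi\|^4=O(K^2)$. Therefore $\E\|\Sigma_i^{-1/2}\hat\Sigma\Sigma_i^{-1/2}-I\|_F^2=O(K^2/n_0)$, and Markov's inequality gives item 4.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:peel}]
Start with the empty list, and repeat the following. Estimate $Z$ within $p/4$, and report (a) if the estimate is at most $p/2$. Otherwise $Z\ge p/4$, and we draw $N_1=O((K+\log\Lambda)/\alpha^2)$ examples conditioned on $R$.

The slabs $\{|y-\inner{c,u}|\le\tau\}$ have VC dimension $O(K)$. So with probability at least $1-1/(10\Lambda)$, all their empirical masses are within $\alpha/4$ of their masses conditioned on $R$. Find a slab with the largest empirical mass, by enumerating the faces of an arrangement of $2N_1$ hyperplanes in $\R^m$. This takes time $N_1^{O(K)}\lesssim1/p$. If its empirical mass is less than $\alpha/2$, report (b). Otherwise add its vector $c$ to the list.

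When all estimates are accurate, the report is correct, and each addition multiplies $Z$ by at most $1-\alpha/4$. An addition requires $Z\ge p/4$, so there are at most $\Lambda$ of them. We abort if there are more. A union bound over the iterations completes the proof.
\end{proof}

Call a piece \emph{common} if $\mu_i\ge2p$, and \emph{rare} otherwise.

\begin{lemma}\label{lem:segment}
Let $x,x'\in\R^d$ and $D=\|P_V(x-x')\|$. Let $\ell$ be the measure of the set of $t\in[0,1]$ for which $x_t=(1-t)x'+tx$ lies in a rare piece. If $(D+\delta)\ell<\delta/8$, then some common piece $i$ satisfies
\[
\inner{v_i,x'}\ge f(x')-\delta\qquad\text{and}\qquad\inner{v_i,x}\le f(x)+\delta .
\]
\end{lemma}
\begin{proof}
Let $g(t)=f(x_t)-(1-t)f(x')-tf(x)$. Then $g(0)=g(1)=0$ and $|g'|\le2D$. Each piece meets the segment in an interval. So for all but finitely many $t$, the piece $i$ containing $x_t$ satisfies
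\[
\inner{v_i,x'}-f(x')=g(t)-tg'(t),\qquad\inner{v_i,x}-f(x)=g(t)+(1-t)g'(t).
\]
It is thus enough to find such a $t$, in a common piece, with $|g(t)|\le\delta/2$ and $g'(t)\le\delta/2$.

Suppose there is none, and let $\tilde g$ be $g$ clipped to $[-\delta/2,\delta/2]$. Then $\tilde g$ decreases only on rare pieces, and its total decrease is at most $2D\ell<\delta/4$. Since it vanishes at both ends, $|\tilde g|\le\delta/4$ throughout, and so $g=\tilde g$. But then $g'>\delta/2$ almost everywhere on the common pieces. As $\ell<1/8$, this gives $g(1)\ge\frac78\cdot\frac\delta2-\frac\delta4>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:predict}]
Since $Z\le p$, each common piece has mass at least $p$ outside $R$. So some $c_i\in\Lcal$ satisfies $\Pr[|\inner{v_i-c_i,x}|\le\tau]\ge p/\Lambda$. This probability is at most $\tau/\|v_i-c_i\|$, and $\tau\le p^2$. Hence $\|v_i-c_i\|\le p\Lambda$.

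Let $\Lcal(x)=\{c\in\Lcal:\inner{c,x}\ge f(x)-2\delta\}$. Draw a test point $x$ together with $x_1,\dots,x_N$, and consider three events.
\begin{enumerate}
\item $\Lcal(x)=\Lcal(x_a)$ for some $a$. These sets are cut from $\Lcal$ by halfspaces of $U$, so there are at most $(\Lambda+1)^{m+1}$ of them. By exchangeability, the event fails with probability at most $(\Lambda+1)^{m+1}/N\lesssim p^{1/8}$.
\item Every pair $(x,x_a)$ satisfies the hypothesis of Lemma \ref{lem:segment}. Each point $x_t$ is a positive multiple of a standard Gaussian vector, and the pieces are cones. So $\E\ell^2\le\E\ell\le2Kp$, while $\E D^2\le2K$. By the Cauchy--Schwarz and Markov inequalities, the event fails with probability $O(NK\sqrt p/\delta)$.
\item For every common piece $i$, $|\inner{v_i-c_i,\cdot}|\le\delta$ at all $N+1$ points. This fails with probability at most $K(N+1)p\Lambda/\delta$.
\end{enumerate}
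The first event gives $h(x)\ge f(x)-2\delta$. The other two give, for every $a$, a vector $c_i\in\Lcal(x_a)$ with $\inner{c_i,x}\le f(x)+2\delta$. So they give $h(x)\le f(x)+2\delta$.

The total failure probability is $\lesssim p^{1/8}/\epsilon$. For a suitable $p=2^{-\poly(K)}\epsilon^{40}$, it is at most $\epsilon^4/(2048K^2)$. Then, with probability at least $1/2$ over the sample, $\Pr_x[|h-f|>2\delta]\le\epsilon^4/(1024K^2)$. Clipping $f$ at $4K/\epsilon$ changes it in $L^2$ by at most $\frac{\epsilon}{4K}\sqrt{\E f^4}\le\sqrt3\epsilon/4$. Therefore
\[
\sqrt{\E(\hat f-f)^2}\ \le\ 2\delta+\frac{8K}\epsilon\cdot\frac{\epsilon^2}{32K}+\frac{\sqrt3\,\epsilon}4\ <\ \epsilon.\qedhere
\]
\end{proof}

\section{Proofs from Section \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:wave}]
Since $T$ is even, we may assume $u>0$. Write $t=1-2s$ with $s\in[0,1]$, and define $A>0$ and $\delta=\delta(s)$ by
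\[
A\cosh(\delta/\Gamma)=1-s+s\cosh(1/\Gamma),\qquad A\sinh(\delta/\Gamma)=s\sinh(1/\Gamma).
\]
Then $A^2=1+2s(1-s)(\cosh(1/\Gamma)-1)\in[1,2]$. Also $\delta(0)=0$, $\delta(1)=1$ and $\delta'(s)=\Gamma\sinh(1/\Gamma)/A^2\ge1/2$. Define $\nu$ by $\nu([1-2s,1])=\delta(s)$. Its density is $\delta'(s)/2\ge1/4$.

Let $b(v)=A\sinh(v/\Gamma)$. The addition formula gives $t_j+s(t_{j\pm1}-t_j)=b(j\pm\delta)$. Thus $T(b(v))\ge t$ exactly when $v$ is within $\delta$ of an even integer. After substituting $g=ub(v)$, the integral in the proposition becomes
\[
\int\big(\mathbf 1[\mathrm{dist}(v,2\mathbb Z)\le\delta]-\delta\big)\,k(v)\,dv,
\qquad k(v)=\omega(ub(v))\,e^{-i\lambda ub(v)}\,ub'(v).
\]
The first factor has period $2$, mean zero, and Fourier coefficients bounded by $1$. So it suffices to show that $|\int k(v)e^{i\pi lv}dv|=O(ne^{-\pi n|l|})$ for every nonzero integer $l$.

The function $k$ is entire, and $|\omega(g)|\le\omega(\mathrm{Re}\,g)\,e^{(\mathrm{Im}\,g)^2/2}$. Let $v$ be real and $|v'|\le n$. Put $r=ub(v)$ and $\vartheta=v'/\Gamma$, so that $|\vartheta|\le n^{-6}$. Then $ub(v+iv')$ has real part $r\cos\vartheta$, and its imaginary part is at most $n^{-6}(|r|+2n)$ in absolute value. Moreover $|ub'(v+iv')|\le dr/dv$. Using $|\lambda|\le n^5$,
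\[
\int|k(v+iv')|\,dv\le\int\omega(r\cos\vartheta)\exp\left(\frac{(|r|+2n)^2}{2n^{12}}+\frac{|r|+2n}n\right)dr=O(n).
\]
The same bounds show that $k$ decays uniformly in this strip. Shifting the contour to $v'=n\cdot\mathrm{sign}(l)$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
We map CLWE samples to samples of the first distribution, and uniform samples to samples of the second. Let $\Xi\ge n^5$ be a polynomial in $n$, to be chosen last, and let $\beta=1/\Xi$.

\emph{The likelihood ratio.} Let $\varphi$ be the density of $N(0,Q^2)$. The density of the first distribution with respect to the second, at $(u,x,y)$, is $1+h(\inner{w,x})$, where
\[
h(g)=H(T(g/u)),\qquad H(t)=\frac{\varphi(y-|u|t)}{\E_{\zeta\sim\nu}\,\varphi(y-|u|\zeta)}-1 .
\]
Under both distributions, $0<|u|\le n$ and $|y|\le2nQ$ except with probability $2^{-\Omega(n)}$. Fix such $u$ and $y$. Then $\E_\nu H=0$, and $|H'|=O(n|u|/Q)$ on $[-1,1]$. Since $|T'|\le2\Gamma$, both $|h|$ and $|h'|$ are $O(n^{-2})$.

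Write $h(g)\omega(g)=\int a(\lambda)e^{i\lambda g}d\lambda$. The $L^2(\R)$ norms of $h\omega$ and of its derivative are $O(n^{-3/2})$. By Plancherel's theorem and Cauchy--Schwarz,
\[
\int|a(\lambda)|\,d\lambda=O(n^{-3/2}),\qquad\int_{|\lambda|>\Xi}|a(\lambda)|\,d\lambda=O(\Xi^{-1/2}).
\]
Next, $h(g)=\int_{-1}^1H'(t)\big(\mathbf 1[T(g/u)\ge t]-\nu([t,1])\big)dt$. So Proposition \ref{prop:wave} gives $\int_{|\lambda|\le n^5}|a|=2^{-\Omega(n)}$. Finally, $\omega=1-2^{-\Omega(n)}$ on $[-n,n]$. Hence for $|g|\le n$,
\[
h(g)=2\,\mathrm{Re}\int_{n^5}^{\Xi}a(\lambda)e^{i\lambda g}d\lambda+O(\Xi^{-1/2}).
\]

\emph{Passing to the frequencies $n\sqrt N$, with $N$ an integer.} Let $\lambda\in[n^5,\Xi]$ and $N_*=(\lambda/n)^2\ge n^8$. For $|g|\le n$, the function $N\mapsto e^{in\sqrt Ng}$ is analytic and bounded by $e$ on the disc $|N-N_*|\le n^2$. Interpolate it at $N_*$ from the $2n+1$ nearest integers. By Hermite's remainder formula, the error is $O((2/n)^{2n+1})$.

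The interpolation weights do not depend on $g$, and have absolute value at most $1$. Indeed, index the nodes by $|j|\le n$, and let $t\in[-\frac12,\frac12]$ be the offset of $N_*$. For $t\ne0$, the $j$th weight has absolute value
\[
\frac{|t|\prod_{l=1}^n(l^2-t^2)}{|t-j|\,(n+j)!\,(n-j)!}\le1 .
\]
So for $|g|\le n$ we obtain
\begin{equation}\label{eq:cos}
h(g)=\sum_{1\le N\le\Xi^2}c_N\cos(n\sqrt N g+\phi_N)+O(\Xi^{-1/2}),\qquad c_N\ge0,\quad\sum_Nc_N=O(n^{-1/2}).
\end{equation}
Given $u$ and $y$, the $c_N$ and $\phi_N$ can be computed to the required accuracy in polynomial time, by numerical integration.

\emph{The reduction.} Draw $(u,y)$ from the second distribution. Select the index $N$ with probability $c_Ne^{N\beta^2/2}\le2c_N$. With the remaining probability, or if $(u,y)$ is out of range, output $(u,x,y)$ with a fresh Gaussian $x$.

If $N$ is selected, take $N$ input samples $(x_l,z_l)$ and form $x=N^{-1/2}\sum_lx_l$ and $z=\sum_lz_l$. Accept $x$ with probability $\frac12(1+\cos(z+\phi_N))$. Repeat until some $x$ is accepted, and output $(u,x,y)$.

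If the $z_l$ are uniform, then $x$ is an independent Gaussian, and we get the second distribution. In the CLWE case, $z=n\sqrt N\inner{w,x}+N(0,N\beta^2)$ modulo $2\pi$. So, up to a normalizing factor $1\pm2^{-\Omega(n)}$, the accepted $x$ has density
\[
1+e^{-N\beta^2/2}\cos(n\sqrt N\inner{w,x}+\phi_N)
\]
with respect to the Gaussian. We have $|\inner{w,x}|\le n$ except with probability $2^{-\Omega(n)}$. By (\ref{eq:cos}), the output is therefore within total variation $O(\Xi^{-1/2})$ of the first distribution.

Given a distinguisher that uses polynomially many samples and has inverse-polynomial advantage, take $\Xi$ to be a large enough polynomial. The accumulated error is then less than half of that advantage, and we obtain a distinguisher for $\mathrm{CLWE}_\beta$.
\end{proof}

\end{document}
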